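# Minimax-Optimal Conditional Resampling from a Single Flow Matching Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling-based conditional independence tests can serve a whole causal graph search if one joint generative model supplies every conditional distribution. Zhao, Yang, Li and Fukumizu (2026) showed that their Langevin-RePaint sampler does this with total variation error $O(\mathcal E^{1/5})$ in $O(\mathcal E^{-4/5})$ steps, where $\mathcal E$ is the flow matching excess risk. Their theorem requires strongly log-concave conditionals and five conditions on the learned field and the sampler's trajectory. We introduce ELBO-Metropolis, which uses the same trained model and needs none of these conditions. For a density on $\mathbb R^p$ with a $K$-Lipschitz score and finite second moment, its error is at most $C(pK^2)^{1/10}\mathcal E^{2/5}$, with $C$ universal. For small $\mathcal E$, we prove a matching lower bound for every conditioning set. Under a tail condition weaker than strong log-concavity, the number of network evaluations is polylogarithmic in $1/\mathcal E$ in fixed dimension. For strongly log-concave conditionals, a variant started at the observed data also has cost polynomial in the dimension. The training sample size that guarantees asymptotic type-I error control falls to the fourth root of the previous requirement.

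## 1 Introduction

Constraint-based causal discovery reduces graph learning to many conditional independence (CI) tests. For a random vector $X=(X_1,\ldots,X_p)$, each test concerns a hypothesis
$$H_0:\ X_i\perp\!\!\!\perp X_j\mid X_S,\qquad S\subseteq[p]\setminus\{i,j\}.$$
The conditional randomization test (CRT) [2] compares the observed $X_i$ with draws from $P_{X_i\mid X_S}$. Its level is only as accurate as those draws [3].

Zhao et al. [1] proposed to train one joint flow matching (FM) model [4] and to obtain the draws for every $S$ by imputation. Their Theorem 1 bounds the expected total variation (TV) error of Langevin-RePaint, after $L$ evaluations of the model, by a constant times
$$\sqrt{\log L}\,e^{-cL^{1/4}}+L^{-1/4}+\sqrt{L^{3/4}\mathcal E}.\tag{1}$$
The best choice of $L$ gives $\mathcal E^{1/5}$. The theorem has eight assumptions. One of them bounds the density of the sampler's trajectory relative to the training distribution, and Appendix B.3 shows that it fails even for standard Gaussian data.

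Other guarantees for conditioning an unconditional model cover different settings. Xun, Gupta and Price [5] treat noisy measurements of a globally or locally log-concave prior. They need $L^4$-accurate scores, and their cost is polynomial in the dimension, the inverse accuracy and the signal-to-noise ratio. Jiao et al. [6] prove asymptotic correctness with exact scores. The bounds of Aghapour, Bayraktar and Cohen [7] involve a conditional mutual information between the observed and missing coordinates. For unconditional diffusion sampling, Chen et al. [8] achieve polylogarithmic cost from $L^2$-accurate scores. Conditioning is harder: under cryptographic assumptions, it cannot be done in polynomial time in general [9]. To our knowledge, the best imputation error attainable from a given FM risk was not known.

We determine this error by using the learned velocity to define an energy. The energy is the negative evidence lower bound (ELBO) of Song et al. [10], which Feng and Bouman [11] have used as a surrogate prior in variational imaging. Its Gibbs density has mass at most one for every learned field. Hence errors in regions that the training loss barely sees cannot create much spurious probability. We sample the conditionals of this density by a coarse-to-fine Metropolis scheme.

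**This paper makes four contributions.** *(1) A faster rate under fewer assumptions.* Using only the first two assumptions of [1], and in fact less, we replace (1) by $\exp(-cL^{1/(2d+8)})+\mathcal E^{2/5}$, where $d=p-|S|$. *(2) Optimality.* The statistical term is minimax optimal in $\mathcal E$, in the dimension and in the smoothness constant. *(3) Polynomial cost.* Under the first two assumptions of [1], a local variant produces CRT resamples at a cost polynomial in the dimension. *(4) Type-I error.* If $\mathcal E=O(N^{-\beta})$ for $N$ training samples, a CRT on $n$ observations is asymptotically valid when $N\gg n^{5/(4\beta)}$. The requirement in [1] is $N\gg n^{5/\beta}$.

Section 2 presents the method and the results. Appendix A specifies the algorithms, and Appendix B contains the assumptions and proofs.

## 2 Methods

### 2.1 Flow matching and the learned score

Let $X\sim\rho$ and $\xi\sim N(0,I_p)$ be independent, and put $X(t)=tX+(1-t)\xi$. The true velocity is $v_t^*(x)=\mathbb E[X-\xi\mid X(t)=x]$. A jointly measurable field $\widehat v_t$ is trained on a dataset $\mathcal D$ that is independent of all other randomness. Its excess risk is
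$$\mathcal E=\int_0^1g(t)\,dt,\qquad g(t)=\mathbb E_{\mathcal D}\mathbb E\|\widehat v_t(X(t))-v_t^*(X(t))\|^2 .$$

Let $\rho_s$ be the density of $X+\sqrt s\,\xi$, and let $\psi_s=\nabla\log\rho_s$. With $t=1/(1+\sqrt s)$, Tweedie's formula gives
$$\psi_s(x)=\frac{t^2}{1-t}\big(v_t^*(tx)-x\big).\tag{2}$$
We define $\widehat\psi_s$ by substituting $\widehat v_t$ for $v_t^*$ in (2).

### 2.2 Conditional imputation via ELBO-Metropolis

Fix $S\subsetneq[p]$. Write $Y=X_{S^c}\in\mathbb R^d$ and $Z=X_S$, and let $\pi_z$ be the law of $Y$ given $Z=z$. We use three conditions, stated formally in Appendix B.2.

- **(A1)** The score $\psi_0$ is $K$-Lipschitz, and $X$ has a finite second moment.
- **(A2)** The residual $Y-f(Z)$ is sub-Gaussian for some unknown Lipschitz map $f$.
- **(A3)** Each $\pi_z$ is $m$-strongly log-concave.

Conditions (A1) and (A3) are Assumptions 1 and 2 of [1], and together they imply (A2). Condition (A2) allows multimodal conditionals and heavy-tailed $Z$.

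Put $k(s)=\min\{K,1/s\}$. Let $\phi_s(x)$ be the projection of $\widehat\psi_s(x)$ onto the centered ball of radius $\sqrt{\lambda k(s)}$. The energy at noise variance $\tau$ is
$$U_\tau(x)=\frac{\|x\|^2}{2T}+\frac p2\log(2\pi eT)+\int_0^T\mathbb E_\xi\,\Phi_{\tau,r}(x,\xi)\,dr,\tag{3}$$
where
$$\Phi_{\tau,r}(x,\xi)=\tfrac12\|\phi_{\tau+r}(x+\sqrt r\xi)\|^2+r^{-1/2}\langle\phi_{\tau+r}(x+\sqrt r\xi),\xi\rangle .$$
The parameters $\lambda$ and $T$ are set in Appendix A. One evaluation of $\widehat v$ gives an unbiased estimate of $U_\tau(x)$.

ELBO-Metropolis runs one Metropolis chain in $y$ at each of a decreasing sequence of noise levels. Each chain is confined to a ball around the previous output, and the last one targets $e^{-U_{\sigma^2}(y,z)}$. The earlier chains condition on noisy copies of $z$, as in the annealing of [5]. Acceptance decisions use the Poisson estimator [12], which makes the bias from noisy energies negligible. Related constructions appear in [8, 13, 14].

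We measure error by $d_{\mathrm H}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, which satisfies $d_{\mathrm{TV}}\le d_{\mathrm H}$. The constants $C,c$ are universal, while $C',c'$ may depend on $p$ and on the constants in the assumptions.

**Theorem 1.** *Assume (A1), and let $\sigma\in(0,1/2]$. For every learned field, the output law $\widehat P_{Y\mid Z}$ of ELBO-Metropolis satisfies*
$$\mathbb E_{\mathcal D}\mathbb E_Z\,d_{\mathrm H}^2(\widehat P_{Y\mid Z},\pi_Z)\le C\Big(pK^2\sigma^4+\frac{\mathcal E}{\sigma}\Big).\tag{4}$$
*In particular, if $\mathcal E\le\varepsilon$, where $0<\varepsilon\le pK^2/32$, then $\sigma=(\varepsilon/(pK^2))^{1/5}$ gives*
$$\mathbb E_{\mathcal D}\mathbb E_Z\,d_{\mathrm{TV}}(\widehat P_{Y\mid Z},\pi_Z)\le C(pK^2)^{1/10}\varepsilon^{2/5}.\tag{5}$$
*If (A2) also holds, every run uses at most $C'\log^{2d+8}(1/\sigma)$ evaluations of $\widehat v$. With a budget of $L$ evaluations, the expected TV error is then at most*
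$$C'\exp\big(-c'L^{1/(2d+8)}\big)+C(pK^2)^{1/10}\varepsilon^{2/5}.\tag{6}$$

The next result shows that no amount of computation improves (5).

**Theorem 2 (Lower bound).** *Let $p\ge2$, $K\ge1$, $S\subsetneq[p]$ and $0<\varepsilon\le p^{-3/2}K^{-1/2}$. There are two laws satisfying (A1) with constant $K$ and (A3) with $m=K/4$, and one deterministic field $\widehat v$ with $\mathcal E\le\varepsilon$ under both. Every sampler whose inputs are $\widehat v$ and $Z$ has, under at least one of these laws,*
$$\mathbb E_Z\,d_{\mathrm{TV}}(\widehat P_{Y\mid Z},\pi_Z)\ge c\,(pK^2)^{1/10}\varepsilon^{2/5}.$$

In this example the risk is concentrated near $t=1$. Assumption 8 of [1] excludes such concentration on a grid. Under its continuous-time counterpart, the error of ELBO-Metropolis improves to $O(\sqrt{\mathcal E\log(1/\mathcal E)})$ (Corollary 1).

### 2.3 A local variant with polynomial cost

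The cost in Theorem 1 is exponential in $d$, because the sampler must locate the conditional distribution from $z$ alone. In a CRT, the whole row $(Y,Z)$ is observed, so a chain can start at $Y$. Starting from data goes back to Besag and Clifford [15], and its benefit for learned scores was shown in [16]. Here the chain must also forget its starting point, because $Y$ contains $X_j$.

Local ELBO-Metropolis runs random-walk Metropolis on $e^{-U_{\sigma^2}(\cdot,z)}$. Let $\widehat{\mathsf K}_z(y,\cdot)$ be its output law when started at $y$.

**Theorem 3.** *Assume (A1) and (A3), and put $\kappa=K/m$. Local ELBO-Metropolis takes $N_{\rm it}=\widetilde O(\kappa d^2)$ steps and uses $\widetilde O(\kappa d^2p^2)$ evaluations of $\widehat v$. It satisfies*
$$\mathbb E_{\mathcal D}\mathbb E_{(Y,Z)\sim\rho}\,d_{\mathrm H}^2\big(\widehat{\mathsf K}_Z(Y,\cdot),\pi_Z\big)\le CN_{\rm it}^2\Big(pK^2\sigma^4+\frac{\mathcal E}\sigma\Big).\tag{7}$$
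*Here $\widetilde O$ hides a fixed power of $\log(\kappa pKM/\sigma)$, where $M^2$ is the second-moment bound in (A1).*

The integrand in (7) is nonnegative. Thus, for any initialization whose joint law with $Z$ given $\mathcal D$ is at most $\Lambda\rho$, the same bound holds with an extra factor $\Lambda$.

### 2.4 Type-I error of the resulting test

For each of $n$ test rows, generate $B$ independent imputations and keep coordinate $i$. Let $\mathcal T_0$ be a statistic of the observed columns $(\mathbf X_i,\mathbf X_j,\mathbf X_S)$. Let $\mathcal T_b$ be the same statistic with $\mathbf X_i$ replaced by its $b$-th copy. The $p$-value is
$$p_{\rm CRT}=\frac{1+\#\{1\le b\le B:\mathcal T_b\ge\mathcal T_0\}}{1+B}.$$

**Theorem 4 (Type-I error).** *Assume $H_0$ and (A1), and choose $\sigma$ as in (5). With ELBO-Metropolis,*
$$\mathbb P(p_{\rm CRT}\le\alpha)\le\alpha+C\sqrt n\,(pK^2)^{1/10}\varepsilon^{2/5}.$$
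*Under (A3), the local variant started at the test rows satisfies the same bound with the last term multiplied by $N_{\rm it}\sqrt B$.*

For $\varepsilon\asymp N^{-\beta}$, the excess in the first bound vanishes when $N\gg n^{5/(4\beta)}$.

## 3 Conclusion

For densities with a Lipschitz score, a joint FM model with small risk $\mathcal E$ determines each conditional distribution to accuracy of order $(pK^2)^{1/10}\mathcal E^{2/5}$, and no better in the worst case. ELBO-Metropolis attains this accuracy without conditions on the learned field. These results concern a new sampler and do not sharpen the analysis of Langevin-RePaint itself. As in [1], they apply to a fixed query and average over $Z$. The algorithms need upper bounds on the problem constants, and we have not tested them numerically.

## Appendix A. Algorithms

**Parameters.** Let $K,M\ge1$ be as in (A1), and put $\delta=\sigma^8/M^2$. Choose $A,R\ge1$ such that
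$$\mathbb P(\|Y-f(Z)\|>R)\le\delta\quad\text{for some $A$-Lipschitz map }f.\tag{8}$$
The algorithms do not use $f$. The choice $f=0$, $A=1$, $R=M/\sqrt\delta$ is always valid. Set
$$\Gamma=pKMAR/\delta,\qquad\lambda=8p+16\log\Gamma,\qquad T=\Gamma^4,\qquad J=\lceil\log_2(M/\sqrt\delta)\rceil,$$
$$w_j=R+3A\sqrt\lambda\,2^j,\qquad\Theta=\sqrt K\lambda^{3/2}(R+A\sqrt\lambda).$$
Then $\delta\le2^{-8}$, $\Gamma\ge256p$ and $\lambda\le\Gamma$. Below, $C_0$ is a sufficiently large universal constant.

**Energy estimates.** Let $\omega(r)=\sqrt{k(r)/r}$ and $\Omega=\int_0^T\omega=2+\log(KT)$. Draw $r$ with density $\omega/\Omega$ on $(0,T)$, and draw $\xi\sim N(0,I_p)$. Then $\Omega\,\Phi_{\tau,r}(x,\xi)/\omega(r)$ is unbiased for the integral in (3).

Given a tolerance $\delta'$, we estimate $U_\tau(x)$ by averaging $n_0=\lceil C_0\Omega^2\lambda^2\log(1/\delta')\rceil$ such draws and adding the explicit terms of (3). A *difference estimate* of $\Delta=U_\tau(y,z)-U_\tau(y',z)$ is the difference of two independent estimates of this kind.

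**Algorithm 1 (decision on a proposed move $y\to y'$).**

1. Draw $\mathsf N\sim\mathrm{Poisson}(1)$. Reject if $\mathsf N>\log_2(1/\delta')$.
2. Compute independent difference estimates $\widehat\Delta_0,\ldots,\widehat\Delta_{\mathsf N}$.
3. With $\mathrm{clip}$ denoting projection onto $[-1,1]$, accept with probability
$$\frac12\min\{1,e^{\widehat\Delta_0}\}\prod_{l=1}^{\mathsf N}\frac{1+\mathrm{clip}(\widehat\Delta_l-\widehat\Delta_0)}2 .$$

**Algorithm 2 (ELBO-Metropolis, with input $z$).** Set $N_{\rm it}=\lceil(C_0\Theta)^d\log(1/\delta)\rceil$, $\delta'=\delta/N_{\rm it}$ and $y_{J+1}=0$. For $j=J,\ldots,0,-1$:

1. If $j\ge0$, put $\tau_j=4^j$ and $z_j=z+2^j\zeta_j$, with $\zeta_j$ a fresh standard Gaussian vector. If $j=-1$, put $\tau_j=\sigma^2$ and $z_j=z$.
2. Let $\mathcal B_j$ be the ball with center $y_{j+1}$ and radius $2w_{j+1}$.
3. Starting at $y_{j+1}$, make $N_{\rm it}$ independent uniform proposals from $\mathcal B_j$. Decide on each by Algorithm 1 with $(\tau_j,z_j)$. Call the final state $y_j$.

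Return $y_{-1}$.

**Algorithm 3 (local ELBO-Metropolis, with inputs $y,z$).** Condition (8) is not needed here, and we put $A=R=1$. Set
$$N_{\rm it}=\lceil C_0\kappa d\,[d\log(2\kappa d)+\log(1/\delta)]\rceil,\qquad\delta'=\delta/N_{\rm it}.$$
Starting at $y$, make $N_{\rm it}$ proposals with $N(0,I_d/(Kd))$ increments. Decide on each by Algorithm 1 with $(\sigma^2,z)$, and return the final state.

## Appendix B. Theoretical results

### B.1 Notation

We also use $d_{\mathrm H}$ for nonnegative integrable functions, on which it is a metric. For probability measures, $d_{\mathrm H}^2$ is jointly convex, contracts under Markov kernels, and is subadditive over products. It satisfies
$$d_{\mathrm{TV}}^2\le d_{\mathrm H}^2\le2d_{\mathrm{TV}},\qquad\nu(E)\le2\mu(E)+2d_{\mathrm H}^2(\mu,\nu).\tag{9}$$
For a density $\mu(y,z)$, we write $\bar\mu(z)$ for its marginal and $\mu_z$ for its conditional. Finally, for $a>0$, put
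$$W(a)=\int_0^{1/(1+a)}\frac t{1-t}\,g(t)\,dt\ \le\ \frac{\mathcal E}a .$$

### B.2 Assumptions

**(A1) Joint regularity.** The density $\rho$ is positive and $C^2$. The score $\psi_0=\nabla\log\rho$ is $K$-Lipschitz, and $\mathbb E\|X\|^2\le M^2$, where $K,M\ge1$.

**(A2) Sub-Gaussian residual.** There are an $A$-Lipschitz map $f$ and a constant $R_0$ such that $\mathbb E\exp(\|Y-f(Z)\|^2/R_0^2)\le2$.

**(A3) Conditional strong log-concavity.** For some $m>0$, $-\nabla_y^2\log\rho(y,z)\succeq mI_d$ for all $y,z$.

To see that (A1) and (A3) imply (A2), let $f(z)$ be the mode of $\pi_z$. Strong convexity gives $m\|y-f(z)\|\le\|\nabla_y\log\rho(y,z)\|$. Taking $y=f(z')$ and using $\nabla_y\log\rho(f(z'),z')=0$ shows that $f$ is $(K/m)$-Lipschitz. Taking $(y,z)=X$ gives $\|Y-f(Z)\|\le\|\psi_0(X)\|/m$, which is sub-Gaussian by Lemma 1.

### B.3 The density-ratio assumption fails for Gaussian data

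In [1], $\eta_\ell=(L-\ell)^2/\ell^2$ and $\ell_0=\lceil L-L^{3/4}\rceil$. Let $V_\ell$ be the rescaled missing block of their oracle chain. Their Assumption 7 implies that, for $\ell_0\le\ell\le L-2$, the law of $V_\ell$ has a bounded density relative to that of $Y+\sqrt{\eta_\ell}\,\zeta$, where $\zeta$ is standard Gaussian.

**Proposition 1.** *If $X\sim N(0,I_p)$, this property fails for all large $L$, whatever the learned field.*

*Proof.* In this case the oracle recursion is
$$V_{\ell+1}=a_\ell V_\ell+\sqrt{\eta_{\ell+1}}\,\zeta_{\ell+1},\qquad a_\ell=1-\frac{\eta_\ell}{2(1+\eta_\ell)}.$$
It starts from the warm-up output plus $\sqrt{\eta_{\ell_0}}\,\zeta_{\ell_0}$. Thus $V_\ell$ is a multiple of the warm-up output plus an independent Gaussian vector. Write the covariance of that vector as $(1+\eta_\ell+D_\ell)I_d$. Then
$$D_{\ell_0}=-1,\qquad D_{\ell+1}=a_\ell^2D_\ell+\frac{\eta_\ell^2}{4(1+\eta_\ell)} .$$
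Since $\sum_{\ell=\ell_0}^{L-3}\eta_\ell\asymp L^{1/4}$, we get $D_{L-2}\ge cL^{-4}-e^{-cL^{1/4}}>0$ for large $L$. So $V_{L-2}$ has heavier tails than $N(0,(1+\eta_{L-2})I_d)$, and the density ratio is unbounded. ∎

### B.4 Analysis of ELBO-Metropolis

Theorem 1 follows from a more precise statement.

**Theorem 5.** *Under (A1) and (8), Algorithm 2 uses at most $(C\Theta)^d\lambda^8$ evaluations of $\widehat v$, and*
$$\mathbb E_{\mathcal D}\mathbb E_Z\,d_{\mathrm H}^2(\widehat P_{Y\mid Z},\pi_Z)\le C\big(pK^2\sigma^4+W(\sigma)+\mathcal E\big).$$

The proof uses six lemmas. The first is known (see [17]), and we include the short argument.

**Lemma 1 (Score tails).** *Let $G=\psi_s(X+\sqrt s\xi)/\sqrt{k(s)}$ for some $s\ge0$, or let $G$ be standard Gaussian in dimension at most $p$. Then*
$$\mathbb Ee^{\|G\|^2/4}\le2^{p/2},\qquad\mathbb E\big[(1+\|G\|^2)\mathbf 1\{\|G\|^2>\lambda\}\big]\le4\Gamma^{-2}\le\delta .$$

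*Proof.* By (A1),
$$1=\int\rho(x+\theta)\,dx\ge\mathbb E\exp\big(\langle\theta,\psi_0(X)\rangle-K\|\theta\|^2/2\big).$$
For $s>0$, $\psi_s(X+\sqrt s\xi)$ is the conditional expectation of both $\psi_0(X)$ and $-\xi/\sqrt s$ given $X+\sqrt s\xi$. Jensen's inequality therefore gives $\mathbb Ee^{\langle\theta,G\rangle}\le e^{\|\theta\|^2/2}$. Averaging over $\theta\sim N(0,I/2)$ proves the first bound. The second follows because $1+u\le4e^{u/8}\le4e^{-\lambda/8}e^{u/4}$ for $u>\lambda$. ∎

**Lemma 2 (Smoothing bias).** $d_{\mathrm H}^2(\rho,\rho_s)\le pK^2s^2/8$.

*Proof.* Let $F$ be a Gaussian mollification of $\psi_0$, and put $\mathsf DF=\operatorname{div}F+\langle\psi_0,F\rangle$. Two integrations by parts under $\rho$ give
$$\mathbb E(\mathsf DF)^2=-\mathbb E\langle F,\nabla\mathsf DF\rangle=\mathbb E\big[\operatorname{tr}((\nabla F)^2)-F^\top(\nabla\psi_0)F\big].$$
These steps are valid because every term is bounded by a polynomial in $\|\psi_0\|$, which has all moments by Lemma 1.

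Remove the mollification by dominated convergence. Since $\mathsf D\psi_0=\Delta\rho/\rho$ and $\mathbb E\|\psi_0\|^2=-\mathbb E\operatorname{div}\psi_0\le pK$, we obtain $\mathbb E(\Delta\rho/\rho)^2\le2pK^2$. The heat equation gives
$$\partial_s\sqrt{\rho_s(x)}=\tfrac14\sqrt{\rho_s(x)}\;\mathbb E\big[(\Delta\rho/\rho)(X)\mid X+\sqrt s\xi=x\big].$$
Hence $\|\partial_s\sqrt{\rho_s}\|_{L^2}\le K\sqrt{p/8}$. Integrate in $s$, using $\rho_s\to\rho$ in $L^1$ as $s\downarrow0$. ∎

The identity in the next proof is the one underlying the likelihood bounds of [10].

**Lemma 3 (Accuracy of the energy).** *For every learned field, $\int e^{-U_\tau}\le1$. For $\sigma^2\le\tau\le4^J$,*
$$\mathbb E_{\mathcal D}\,d_{\mathrm H}^2(\rho_\tau,e^{-U_\tau})\le2W(\sqrt\tau)+C\delta .$$

*Proof.* Clipping and $k(\tau+r)\le k(r)\le\omega(r)$ give
$$|\Phi_{\tau,r}(x,\xi)|\le\omega(r)\big(\lambda/2+\sqrt\lambda\|\xi\|\big).\tag{10}$$
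Thus $U_\tau(x)-\|x\|^2/(2T)$ is bounded.

Let $\mu$ be a bounded density with finite second moment, and put $\mu_r=\mu*N(0,rI_p)$. Write $\mathsf h$ for differential entropy and $\mathcal I$ for Fisher information. De Bruijn's identity in integrated form (see [18]) states that
$$\mathsf h(\mu_T)-\mathsf h(\mu)=\frac12\int_0^T\mathcal I(\mu_r)\,dr .$$
For $V\sim\mu$, the conditional expectation of $\xi/\sqrt r$ given $V+\sqrt r\xi=x$ is $-\nabla\log\mu_r(x)$. Therefore
$$\mathbb E\,\Phi_{\tau,r}(V,\xi)=\tfrac12\mathbb E_{\mu_r}\|\phi_{\tau+r}-\nabla\log\mu_r\|^2-\tfrac12\mathcal I(\mu_r).$$
The first two terms of (3) have $\mu$-mean equal to the cross-entropy of $\mu_T$ against $N(0,TI_p)$. Combining these facts,
$$\int\mu\,(\log\mu+U_\tau)=\mathrm{KL}\big(\mu_T\|N(0,TI_p)\big)+\frac12\int_0^T\mathbb E_{\mu_r}\|\phi_{\tau+r}-\nabla\log\mu_r\|^2dr.\tag{11}$$
The right side is nonnegative. Taking $\mu\propto e^{-U_\tau}$ proves $\int e^{-U_\tau}\le1$.

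Now take $\mu=\rho_\tau$, and let $D$ be the value of (11). The mass bound and Jensen's inequality give
$$d_{\mathrm H}^2(\rho_\tau,e^{-U_\tau})\le2-2e^{-D/2}\le D .$$
By convexity, the KL term in (11) is at most $(M^2+p4^J)/(2T)\le\delta$. Since projection is 1-Lipschitz,
$$\tfrac12\|\phi_s-\psi_s\|^2\le\|\widehat\psi_s-\psi_s\|^2+\|\psi_s\|^2\mathbf 1\{\|\psi_s\|^2>\lambda k(s)\}.$$
By (2) and $|ds/dt|=2(1-t)/t^3$, the first term contributes at most $2W(\sqrt\tau)$ to $\mathbb E_{\mathcal D}D$. By Lemma 1, the second contributes at most $4\Gamma^{-2}(1+\log(KT))\le C\delta$. ∎

Lemmas 2 and 3 together give
$$\mathbb E_{\mathcal D}\,d_{\mathrm H}^2(\rho,e^{-U_{\sigma^2}})\le C\big(pK^2\sigma^4+W(\sigma)\big).\tag{12}$$

**Lemma 4 (Conditioning and restriction).** *Let $\mu$ be a density, let $u=e^{-U_\tau}$, and put*
$$e(z)=\frac1{\bar\mu(z)}\int\big(\sqrt{\mu(y,z)}-\sqrt{u(y,z)}\big)^2dy .$$
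*Then $\mathbb E_{\bar\mu}\,e\le d_{\mathrm H}^2(\mu,u)$. For a ball $\mathcal B$, let $u_{z,\mathcal B}$ be the probability density proportional to $u(\cdot,z)\mathbf 1_{\mathcal B}$. Then*
$$d_{\mathrm H}^2(\mu_z,u_{z,\mathcal B})\le2e(z)+2\mu_z(\mathcal B^c).$$

*Proof.* The first claim is immediate. Put $F=\sqrt{\mu_z}$ and $G=\sqrt{u(\cdot,z)/\bar\mu(z)}\,\mathbf 1_{\mathcal B}$, and let $\theta\in[0,\pi/2]$ be their angle in $L^2$. Since $F$ is a unit vector,
$$\sin^2\theta\le\|F-G\|^2\le e(z)+\mu_z(\mathcal B^c).$$
Finally, $d_{\mathrm H}^2(\mu_z,u_{z,\mathcal B})=2-2\cos\theta\le2\sin^2\theta$. ∎

**Lemma 5 (Acceptance rule).** *Algorithm 1 uses at most $C\lambda^2\log^2\Gamma\,\log^2(1/\delta')$ evaluations. Its acceptance probability is within $C\delta'$ of $\chi(y,y')\min\{1,e^\Delta\}$, where $\chi$ is symmetric and $1/5\le\chi\le1/2$.*

*Proof.* The count follows from $\Omega\le C\log\Gamma$. By (10), each single draw has sub-Gaussian norm at most $C\Omega\lambda$. For $C_0$ large, it follows that
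$$\mathbb E\big[(1+|\widehat\Delta_l-\Delta|)\mathbf 1\{|\widehat\Delta_l-\Delta|>1/2\}\big]\le\delta'.\tag{13}$$
Since $\mathbb E2^{\mathsf N}=e$, removing the cap on $\mathsf N$ changes the acceptance probability by at most $e\delta'$.

Let $E=\{|\widehat\Delta_0-\Delta|\le1/2\}$, so that $\mathbb P(E^c)\le\delta'$. Given $\widehat\Delta_0$, the uncapped product has mean $e^{(b-1)/2}$, where $b=\mathbb E[\mathrm{clip}(\widehat\Delta_1-\widehat\Delta_0)\mid\widehat\Delta_0]$. On $E$, (13) gives $|b-(\Delta-\widehat\Delta_0)|\le\delta'$. Using $\min\{1,e^x\}=e^{(x-|x|)/2}$, we obtain the claimed approximation with
$$\chi(y,y')=\tfrac12\,\mathbb E\big[\mathbf 1_E\,e^{(|\Delta|-|\widehat\Delta_0|-1)/2}\big].$$
Exchanging $y$ and $y'$ negates $(\Delta,\widehat\Delta_0)$ in law, so $\chi$ is symmetric. Also $\frac12(1-\delta')e^{-3/4}\le\chi\le\frac12e^{-1/4}$, and $\delta'\le2^{-8}$. ∎

We call the chain with acceptance probability $\chi\min\{1,e^\Delta\}$ the *reversible chain*. By coupling, its law after $N_{\rm it}$ steps is within $C\delta$ in TV of that of the implemented chain.

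**Lemma 6 (Mixing at one level).** *Conditionally on $\mathcal D$ and on everything drawn before the chain at level $j$, the law of $y_j$ is within $C\delta$ in TV of the density $u_j\propto e^{-U_{\tau_j}(\cdot,z_j)}\mathbf 1_{\mathcal B_j}$.*

*Proof.* We first bound the oscillation of the energy. Put $\tau=\tau_j$, $\phi=\phi_{\tau+r}$, $k=k(\tau+r)$ and $F_r(x)=\mathbb E_\xi\Phi_{\tau,r}(x,\xi)$. Differentiating the Gaussian kernel gives
$$\nabla F_r(x)=\mathbb E\Big[\frac{\|\phi\|^2\xi}{2\sqrt r}+\frac{\langle\phi,\xi\rangle\xi-\phi}{r}\Big],$$
where $\phi$ is evaluated at $x+\sqrt r\xi$. This requires no smoothness of $\phi$. Using $\|\phi\|^2\le\lambda k$, $k\le1/r$ and $p\le\lambda$, and testing the gradient against unit vectors, we get
$$|F_r|\le\tfrac32\lambda\sqrt{k/r},\qquad\|\nabla F_r\|\le3\lambda\sqrt k/r .$$
For $\|x-x'\|\le h$, it follows that
$$|F_r(x)-F_r(x')|\le3\lambda\sqrt{k/r}\,\min\{1,h/\sqrt r\}\le3\lambda\sqrt{k/r}\,(h/\sqrt r)^{2/3}.$$
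Now use $k\le\min\{k(\tau),1/r\}$ and split the integral at $r=1/k(\tau)$. This gives
$$\int_0^T|F_r(x)-F_r(x')|\,dr\le27\lambda\,(h^2k(\tau))^{1/3}.$$
The right side equals 1 for $h=(27\lambda)^{-3/2}k(\tau)^{-1/2}$. Every $y\in\mathcal B_j$ satisfies
$$\|y\|\le2\sum_{l=0}^{J+1}w_l\le64RA\sqrt\lambda M/\sqrt\delta\le\sqrt T .$$
So the quadratic term of (3) varies by at most $1/2$ on $\mathcal B_j$. Hence $\log u_j$ varies by at most $3/2$ on subsets of $\mathcal B_j$ of diameter at most $h$.

At every level, $w_{j+1}\sqrt{k(\tau_j)}\le\sqrt K(R+6A\sqrt\lambda)$, so $\operatorname{diam}\mathcal B_j\le C\Theta h$. For $y\in\mathcal B_j$, the set $y+(C\Theta)^{-1}(\mathcal B_j-y)$ contains $y$, lies in $\mathcal B_j$, and has diameter at most $h$. Integrating $u_j$ over it yields
$$|\mathcal B_j|\sup u_j\le e^{3/2}(C\Theta)^d .$$
The reversible chain leaves $u_j$ invariant, and its transition density is at least
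$$\frac1{5|\mathcal B_j|}\min\Big\{1,\frac{u_j(y')}{u_j(y)}\Big\}\ge\frac{u_j(y')}{5|\mathcal B_j|\sup u_j}\ge(C_0\Theta)^{-d}u_j(y').$$
By this minorization, its law after $N_{\rm it}$ steps is within $\delta$ of $u_j$. ∎

### B.5 Proofs of Theorems 5 and 1

*Proof of Theorem 5.* Run Algorithm 2 with input $Z$, and write $Z_j$ for its conditioning values. Put $\mu^j=\rho_{4^j}$ for $j\ge0$ and $\mu^{-1}=\rho$. Then $Z_j$ has law $\bar\mu^j$ and is independent of $\mathcal D$.

Let $\mathcal G_j(z)$ be the ball with center $f(z)$ and radius $R+2A\sqrt\lambda2^j$. Adding $2^j\xi$ to $X$ changes $Y-f(Z)$ by at most $2A2^j\|\xi\|$. By (8) and Lemma 1,
$$\mathbb E\,\mu^j_{Z_j}\big(\mathcal G_j(Z_j)^c\big)\le2\delta .\tag{14}$$

Define the events
$$\mathcal A_j=\{\|y_j-f(Z)\|\le w_j\},\qquad\mathcal N_j=\{\|Z_j-Z\|\le\sqrt\lambda2^j\}.$$
Lemma 1 gives $\mathbb P(\mathcal N_j^c)\le\delta$. Markov's inequality gives $\mathbb P(\|Y\|>2^J)\le\delta$, and so $\mathbb P(\mathcal A_{J+1}^c)\le2\delta$ by (8). On $\mathcal A_{j+1}\cap\mathcal N_j$,
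$$\mathcal G_j(Z_j)\subseteq\{y:\|y-f(Z)\|\le w_j\}\subseteq\mathcal B_j .\tag{15}$$

Let $\nu_j$ be the conditional law of $y_j$ in Lemma 6. Let $e_j$ be the function of Lemma 4 for $\mu^j$ and $U_{\tau_j}$. On $\mathcal A_{j+1}\cap\mathcal N_j$, these two lemmas and (15) give
$$d_{\mathrm H}^2(\nu_j,\mu^j_{Z_j})\le C\delta+4e_j(Z_j)+4\mu^j_{Z_j}\big(\mathcal G_j(Z_j)^c\big).$$
The right side depends only on $(\mathcal D,Z_j)$, and not on the earlier states of the sampler. This is why no assumption on the trajectory is needed. Taking expectations and using (14),
$$\mathbb E\big[\mathbf 1_{\mathcal A_{j+1}\cap\mathcal N_j}d_{\mathrm H}^2(\nu_j,\mu^j_{Z_j})\big]\le C\delta+4\,\mathbb E_{\mathcal D}d_{\mathrm H}^2(\mu^j,e^{-U_{\tau_j}}).\tag{16}$$

For $j\ge0$, apply (9) to the set $\mathcal G_j(Z_j)^c$. Together with (14)–(16) and Lemma 3, this gives
$$\mathbb P(\mathcal A_j^c)\le\mathbb P(\mathcal A_{j+1}^c)+C\delta+C2^{-j}\mathcal E .$$
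Since $(J+2)\delta\le2^{J+1}\delta\le4\sigma^4$, summing over $j$ yields $\mathbb P(\mathcal A_0^c)\le C(\sigma^4+\mathcal E)$.

For $j=-1$, the event $\mathcal N_{-1}$ always holds and $\mu^{-1}_Z=\pi_Z$. By convexity,
$$\mathbb E\,d_{\mathrm H}^2(\widehat P_{Y\mid Z},\pi_Z)\le2\,\mathbb P(\mathcal A_0^c)+\mathbb E\big[\mathbf 1_{\mathcal A_0}d_{\mathrm H}^2(\nu_{-1},\pi_Z)\big].$$
The error bound now follows from (16) and (12).

For the cost, note that $J+2\le C\log\Gamma$ and $\log(1/\delta')\le Cd\log\Gamma$. By Lemma 5, the total number of evaluations is at most $C(C_0\Theta)^dd^2\lambda^2\log^6\Gamma\le(C\Theta)^d\lambda^8$. ∎

*Proof of Theorem 1.* Inequality (4) follows from Theorem 5 and $W(\sigma)\le\mathcal E/\sigma$. Jensen's inequality then gives (5).

Under (A2), condition (8) holds with $R=\max\{1,R_0\sqrt{\log(2/\delta)}\}$. Then $\lambda\le C'\log(1/\sigma)$ and $\Theta\le C'\log^2(1/\sigma)$, which gives the stated cost. For (6), take $\sigma$ to be the larger of $(\varepsilon/(pK^2))^{1/5}$ and $\exp(-(L/C')^{1/(2d+8)})$. If the latter exceeds $1/2$, the bound is trivial after enlarging $C'$. ∎

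**Corollary 1 (Risk not concentrated near $t=1$).** *Assume (A1) and $0<\mathcal E\le1/16$. Suppose that $\int_{1-u}^1g\le C_1u\,\mathcal E$ for all $u\in(0,1]$. Then $\sigma=\mathcal E^{1/4}$ gives*
$$\mathbb E_{\mathcal D}\mathbb E_Z\,d_{\mathrm H}^2(\widehat P_{Y\mid Z},\pi_Z)\le C\mathcal E\big(pK^2+C_1\log(1/\mathcal E)\big).$$

*Proof.* Each range $2^{-l-1}\le1-t\le2^{-l}$ contributes at most $2C_1\mathcal E$ to $W(\sigma)$. At most $C\log(1/\sigma)$ such ranges occur. Apply Theorem 5. ∎

### B.6 Proof of Theorem 2

Relabel the coordinates so that $1\notin S$. Put
$$s_*=2/K,\qquad\nu=(pK^2/\varepsilon)^{1/5},\qquad b=K/(64\nu^2).$$
The restriction on $\varepsilon$ gives $\nu^2\ge pK$, and so $bp\le1/64$. Let $\rho^0$ be the density of $N(0,s_*I_p)$, and define
$$\rho^1=\rho^0\,(1+bH),\qquad H(x)=\sum_{l=2}^p\sin(\nu x_l+\sqrt Kx_1).$$
Since $H$ is odd and $|bH|\le1/64$, $\rho^1$ is a positive density.

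**Regularity.** The matrix with columns $\nu e_l+\sqrt Ke_1$ has operator norm at most $\nu+\sqrt{pK}\le2\nu$. Thus $\|\nabla H\|\le2\nu\sqrt p$ and $\|\nabla^2H\|_{\rm op}\le4\nu^2$. It follows that
$$\|\nabla^2\log(1+bH)\|_{\rm op}\le8b\nu^2+16b^2\nu^2p\le K/4 .$$
Both negative log-densities therefore have Hessians between $(K/4)I_p$ and $(3K/4)I_p$. So both laws satisfy (A1) and (A3), with common constants.

**Risk.** Let $\widehat v$ be the true velocity of $\rho^0$, which has risk zero under $\rho^0$. Put $\vartheta=s_*/(s_*+s)$. Under $\rho^0$, the law of $X$ given $X+\sqrt s\xi=x$ is $N(\vartheta x,\vartheta sI_p)$. Hence
$$\rho^1_s(x)=\rho^0_s(x)\big[1+b\,e^{-(\nu^2+K)\vartheta s/2}H(\vartheta x)\big].$$
The two scores at level $s$ thus differ everywhere by at most $4b\nu\sqrt p\,\vartheta e^{-\nu^2\vartheta s/2}$. By (2) and the substitution $a=\sqrt s$, the risk under $\rho^1$ is at most
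$$16pb^2\nu^2\int_0^\infty a^2\vartheta^2e^{-\nu^2\vartheta a^2}da .$$
On $a^2\le s_*$ we have $1/2\le\vartheta\le1$, so this part of the integral is at most $\sqrt{\pi/2}\,\nu^{-3}$. On $a^2>s_*$ we have $s_*/2\le\vartheta a^2\le s_*$, so the rest is at most $s_*^{3/2}e^{-\nu^2s_*/2}\le1.2\,\nu^{-3}$. The risk is therefore at most $48pb^2/\nu\le pK^2/\nu^5=\varepsilon$.

**Separation.** Let $\bar H(z)=\mathbb E_0[H\mid Z=z]$. The conditionals satisfy $\pi_z^1/\pi_z^0=(1+bH)/(1+b\bar H)$, so
$$d_{\mathrm{TV}}(\pi^0_z,\pi^1_z)\ge\tfrac b4\,\mathbb E_0\big[|H-\bar H|\mid Z=z\big].$$
The sampler has the same output kernel under both laws, and the marginals of $Z$ satisfy $\bar\rho^1\ge\bar\rho^0/2$. By the triangle inequality, its two expected errors sum to at least $\frac b8\mathbb E_0|H-\bar H|$.

Obtain $X'$ from $X\sim\rho^0$ by redrawing the first coordinate. The two vectors share the same $Z$, so $\mathbb E_0|H-\bar H|\ge\frac12\mathbb E|H(X)-H(X')|$. Moreover,
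$$H(X)-H(X')=2\sin\!\Big(\frac{\sqrt K(X_1-X_1')}2\Big)\sum_{l=2}^pV_l,\qquad V_l=\cos\!\Big(\nu X_l+\frac{\sqrt K(X_1+X_1')}2\Big).$$
The argument of the sine is standard normal.

Condition on $(X_1,X_1')$. The $V_l$ are then independent and bounded by 1. Since $\nu^2s_*\ge4$, each has variance at least $\frac12(1-e^{-8})-e^{-4}>0.4$. For the centered sum $\Sigma$, Hölder's inequality gives
$$\mathbb E\Big|\sum_lV_l\Big|\ge\tfrac12\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{2(\mathbb E\Sigma^4)^{1/2}}\ge c\sqrt p .$$
So one of the two errors is at least $cb\sqrt p$. Finally, $b\sqrt p=(pK^2)^{1/10}\varepsilon^{2/5}/64$. ∎

### B.7 Proof of Theorem 3

We use the following case of [19, Theorem 1]. If a $C^2$ potential on $\mathbb R^d$ is $m$-strongly convex and $K$-smooth, then random-walk Metropolis with $N(0,I_d/(Kd))$ increments has spectral gap at least $1.972\cdot10^{-4}e^{-2}/(\kappa d)$.

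Fix $\mathcal D$ and $z$. Write $u=e^{-U_{\sigma^2}}$, let $Q$ be the proposal density, and put $Q_*=\sup Q=(Kd/2\pi)^{d/2}$. With $\chi$ from Lemma 5, let $\widetilde{\mathsf K}$ and $\mathsf K$ be the kernels with acceptance probabilities
$$\widetilde{\mathsf a}=\chi\min\Big\{1,\frac{u(y',z)}{u(y,z)}\Big\},\qquad\mathsf a=\chi\min\Big\{1,\frac{\rho(y',z)}{\rho(y,z)}\Big\}.$$
Thus $\widetilde{\mathsf K}$ is the reversible chain, and $\mathsf K$ is reversible for $\pi_z$.

**Mixing of $\mathsf K$.** Since $\chi\ge1/5$, comparison of Dirichlet forms shows that $\mathsf K$ has spectral gap at least $\gamma=c/(\kappa d)$. Since $\chi\le1/2$, it is a positive operator. It therefore contracts centered functions in $L^2(\pi_z)$ by the factor $1-\gamma$.

For a proposal increment $\zeta$, the event $\langle\nabla\log\pi_z(y),\zeta\rangle\ge0$ has probability at least $1/2$ given $\|\zeta\|$. On this event the density ratio is at least $e^{-K\|\zeta\|^2/2}$. By Jensen's inequality, the chain moves from any point with probability at least $e^{-1/2}/10\ge\gamma$.

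The measure $Q(y,y')\mathsf a(y,y')\,dy'$ has density at most $Q_*/\pi_z(y)$ relative to $\pi_z$. Decomposing according to the time of the first move gives
$$d_{\mathrm{TV}}\big(\mathsf K^{N_{\rm it}}(y,\cdot),\pi_z\big)\le(1-\gamma)^{N_{\rm it}-1}\big(1+N_{\rm it}Q_*/\pi_z(y)\big).$$
With $f(z)$ the mode, $\pi_z(y)\le(K/2\pi)^{d/2}e^{-m\|y-f(z)\|^2/2}$. Hence $\int\sqrt{Q_*\pi_z}\le(2\kappa\sqrt d)^{d/2}$. Using $d_{\mathrm H}^2\le2\sqrt{d_{\mathrm{TV}}}$ and the choice of $N_{\rm it}$, we conclude that
$$\mathbb E_{Y\sim\pi_z}\,d_{\mathrm H}^2\big(\mathsf K^{N_{\rm it}}(Y,\cdot),\pi_z\big)\le2\delta.\tag{17}$$

**Comparison of the two chains.** Each step is determined by the proposal and the acceptance decision. Since $\mathsf a,\widetilde{\mathsf a}\le1/2$, we have $|\sqrt{1-\mathsf a}-\sqrt{1-\widetilde{\mathsf a}}|\le|\sqrt{\mathsf a}-\sqrt{\widetilde{\mathsf a}}|$. Therefore
$$d_{\mathrm H}^2\big(\mathsf K(y,\cdot),\widetilde{\mathsf K}(y,\cdot)\big)\le2\int Q(y,y')\big(\sqrt{\mathsf a}-\sqrt{\widetilde{\mathsf a}}\big)^2dy'.$$
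Let $F,G$ be the values of $\sqrt\rho,\sqrt u$ at $(y,z)$, and let $F',G'$ be their values at $(y',z)$. Then
$$F\,\big|\min\{1,F'/F\}-\min\{1,G'/G\}\big|\le\big|\min\{F,F'\}-\min\{G,G'\}\big|+|F-G|\le2|F-G|+|F'-G'| .$$
Minkowski's inequality, the symmetry of $Q$ and $\chi\le1/2$ now give
$$\mathbb E_{(Y,Z)\sim\rho}\,d_{\mathrm H}^2\big(\mathsf K(Y,\cdot),\widetilde{\mathsf K}(Y,\cdot)\big)\le9\,d_{\mathrm H}^2(\rho,u).$$

Consider the laws $\mathsf K^l\widetilde{\mathsf K}^{N_{\rm it}-l}(Y,\cdot)$ for $0\le l\le N_{\rm it}$. By contraction, convexity and the invariance of $\pi_Z$ under $\mathsf K$, the distance between consecutive laws has $L^2(\rho)$ norm at most $3d_{\mathrm H}(\rho,u)$. Hence
$$\mathbb E_\rho\,d_{\mathrm H}^2\big(\mathsf K^{N_{\rm it}}(Y,\cdot),\widetilde{\mathsf K}^{N_{\rm it}}(Y,\cdot)\big)\le9N_{\rm it}^2\,d_{\mathrm H}^2(\rho,u).$$
Combining this with (17), (12) and the $C\delta$ coupling error proves (7). The proof of (12) did not use (8).

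By Lemma 5, the cost is at most $CN_{\rm it}\lambda^2\log^2\Gamma\,\log^2(N_{\rm it}/\delta)\le C\kappa d^2p^2\log^7(\kappa\Gamma)$. ∎

### B.8 Proof of Theorem 4

We follow the exchangeability argument of [3], using the Hellinger distance to combine the rows.

Condition on $\mathcal D$, $\mathbf X_j$ and $\mathbf X_S$, and let $Z^{(1)},\ldots,Z^{(n)}$ be the rows of $\mathbf X_S$. Under $H_0$, the entries of $\mathbf X_i$ are independent, with laws $P_{X_i\mid X_S=Z^{(l)}}$. If $\mathbf X_i$ were replaced by one more copy from the sampler, the $B+1$ statistics would be exchangeable and the test would have level $\alpha$. By (9), contraction and subadditivity, this replacement changes the rejection probability by at most
$$\Big(\sum_{l=1}^nd_{\mathrm H}^2\big(\widehat P_{Y\mid Z=Z^{(l)}},\pi_{Z^{(l)}}\big)\Big)^{1/2}.$$
Jensen's inequality and (4) prove the first claim.

For the local variant, condition on $\mathcal D$ and on all test rows. Replace the $nB$ outputs by independent draws from the corresponding laws $\pi_{Z^{(l)}}$. The resulting test is the exact CRT, which has level $\alpha$. By subadditivity and Jensen's inequality, the expected TV cost of this replacement is at most the square root of $nB$ times the right side of (7). ∎
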